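# Posterior Distributions under Arbitrary Priors for Exponential Families of Growing Dimension: The Average Error of the Normal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the posterior distribution based on $n$ observations from a $p$-dimensional exponential family with the one obtained, from the same prior, by treating the sample mean as normal. Suppose that the standardized observations satisfy Bernstein's moment condition with constant $B$ in every direction, that the information matrices are mutually comparable, and that $B^2p/n$ is small. Then for every prior, the total variation distance between the two posteriors, averaged over the marginal law of the data, is at most $C(\tau/\sqrt n+B^2p/n)$, where $\tau^2$ is the largest value of Mardia's skewness. If $B^2p/n\to0$ and the parameter set contains a ball of Fisher radius $4\sqrt{p/n}$ on which the skewness is of order $\tau^2$, the condition $\tau^2/n\to0$ is also necessary for approximation uniformly over priors. For bounded $B$, the condition $p^{3/2}/n\to0$ is always sufficient, the exponent cannot be lowered, and $p/n\to0$ suffices when $\tau^2=O(p)$. The proof uses a dimension-free non-vanishing theorem for complex Gaussian integrals.

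*AMS subject classifications:* 62F15, 62E20, 60F05.

*Key words and phrases:* exponential family, local limit theorem, multivariate skewness, posterior distribution, synthetic likelihood.

## 1. INTRODUCTION

Ghosal [11] proved that the posterior distribution in a $p$-dimensional exponential family is asymptotically normal if the log prior density is Lipschitz and $p$ grows slowly. With bounded standardized moments, his requirement on the likelihood is $p^3(\log p)/n\to0$. The result is the Bayesian counterpart of Portnoy's [19] theory of the maximum likelihood estimate (MLE). It was developed by Boucheron and Gassiat [5] and Belloni and Chernozhukov [3], and Katsevich [13] reduced the requirement to $p^2/n\to0$.

Such theorems combine two assertions: the likelihood may be replaced by a normal one, and the prior may be replaced by a constant. The second fails for many priors used in high dimension, such as priors for sparsity or low rank, hierarchical shrinkage priors and mixtures over submodels. We ask when the first assertion holds by itself, *with no condition on the prior*. The expansion of the log likelihood in [11] does not involve the prior, but its remainder is of order $p^{3/2}/\sqrt n$. The argument of [13] uses the log-concavity of the posterior, which is lost for a general prior.

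We show that the answer is governed by a single invariant, the multivariate skewness $\tau^2$ of Mardia [16]. We assume a Bernstein moment condition with constant $B$, comparable information matrices, and $B^2p/n\to0$. The last condition has the form of the one used in [11] merely for consistency of the MLE. The average error of the normal likelihood then tends to zero, uniformly over all priors, if $\tau^2/n\to0$. It does not tend to zero if $\tau^2/n$ is bounded below on a ball of Fisher radius $4\sqrt{p/n}$ in the parameter set. The observations may be continuous, lattice or neither, and the normal likelihood is evaluated at the actual sample mean.

Two differences from [11] should be kept in mind. We assume bounds on moments of all orders. We also average the error over the joint law of the parameter and the data, and make no assertion at an arbitrary fixed parameter, near which a general prior may have no mass.

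The normal likelihood used here is the synthetic likelihood of Wood [23], whose posterior was studied in fixed dimension by Frazier *et al.* [10]. For general priors in high dimension, Zou and Reeves [24] compare free energies, posterior risks and posterior variances with Gaussian ones, but not the posterior distributions themselves.

Our main step is a local limit theorem based on the saddlepoint integral of Daniels [8]. Tang and Reid [20] approximate this integral for continuous observations when $p=o(n^{1/4})$ or $o(n^{1/3})$, depending on the model. Katsevich and Katsevich [14] treat real Laplace integrals up to the concentration threshold. Our integral is oscillatory and has to be divided by, so we need to know that it does not vanish. Lemma 2.2 provides this in the whole range considered.

Section 2 contains the results and their proofs, apart from some lemmas which are proved in the appendix. Section 3 treats the multinomial distribution and density estimation, and Section 4 treats Gaussian graphical models.

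## 2. MAIN RESULTS

Let $x_1,\dots,x_n$ be independent observations in $\mathbb R^p$ with density
$$f(x;\theta)=\exp[x^T\theta-\psi(\theta)]$$
with respect to a $\sigma$-finite measure. The parameter ranges over a Borel subset $\Theta$ of the interior of the natural parameter space. All these objects may change with $n$. Put $\mu(\theta)=\psi'(\theta)$ and $F(\theta)=\psi''(\theta)$, and assume that $F(\theta)$ is positive definite. The law of the sample mean $\bar x$ has the form
$$P_\theta(dx)=L_\theta(x)\,\nu_n(dx),\qquad L_\theta(x)=\exp[n(x^T\theta-\psi(\theta))].$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|_k$ for the $L_k$-norm of a random variable or vector, and $\|\cdot\|_{TV}$ for the total variation of a signed measure. The letters $C,c$ denote positive absolute constants.

Let $V=F(\theta)^{-1/2}(x_1-\mu(\theta))$, and let $V'$ be an independent copy. The skewness is
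$$\tau^2(\theta)=E_\theta(V^TV')^3=\sum_{i,j,k}(E_\theta V_iV_jV_k)^2,\qquad \bar\tau=\sup_{\theta\in\Theta}\tau(\theta).$$
The following conditions are assumed throughout this section.

**Condition (M).** For some $B\ge1$, all $\theta\in\Theta$, all unit vectors $a$ and all integers $k\ge3$,
$$E_\theta|a^TV|^k\le k!\,B^{k-2}.$$

**Condition (R).** For some $K\ge2$, $F(\theta)\le KF(\theta')$ for all $\theta,\theta'\in\Theta$. The number $\rho=B^2p/n$ satisfies $\rho\log K\le c_0$, where $c_0$ is a sufficiently small absolute constant.

Both $B$ and $K$ may grow with $n$. By conditioning and Minkowski's inequality,
$$E_\theta|V^TV'|^k\le k!B^{k-2}E_\theta\|V\|^k\le(k!)^2B^{2k-4}p^{k/2},\qquad k\ge3.\tag{2.1}$$
In particular, $\bar\tau^2\le36B^2p^{3/2}$.

Let $g_\theta$ be the density of $N_p(\mu(\theta),F(\theta)/n)$. Our first result says that $g_\theta$ is nearly the density of $\bar x$ with respect to a measure free of $\theta$.

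**THEOREM 2.1.** *Under Conditions (M) and (R), there is a $\sigma$-finite measure $\lambda$ on $\mathbb R^p$ such that*
$$\|P_\theta-g_\theta\lambda\|_{TV}\le C\big(\tau(\theta)/\sqrt n+\rho\big)$$
*for every $\theta\in\Theta$ with $\tau(\theta)\le c\sqrt n$.*

For a probability measure $\Pi$ on $\Theta$, define the posterior and its normal-likelihood version by
$$\Pi(d\theta\mid x)\propto L_\theta(x)\,\Pi(d\theta),\qquad \tilde\Pi(d\theta\mid x)\propto g_\theta(x)\,\Pi(d\theta).$$
The average error is
$$D(\Pi)=\int E_\theta\big\|\Pi(\cdot\mid\bar x)-\tilde\Pi(\cdot\mid\bar x)\big\|_{TV}\,\Pi(d\theta).$$
The next two theorems are the main results.

**THEOREM 2.2.** *Under Conditions (M) and (R), every prior $\Pi$ on $\Theta$ satisfies*
$$D(\Pi)\le C\big(\bar\tau/\sqrt n+\rho\big).$$

**THEOREM 2.3.** *Assume Conditions (M) and (R). Suppose that $\Theta$ contains the ball*
$$\{\theta:\|F(\theta_0)^{1/2}(\theta-\theta_0)\|\le4\sqrt{p/n}\},\tag{2.2}$$
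*and that the minimum $\underline\tau$ of $\tau$ on this ball satisfies $\underline\tau/\sqrt n\ge\rho$. If $\Pi$ is $N_p(\theta_0,F(\theta_0)^{-1}/n)$ conditioned on the ball, then*
$$D(\Pi)\ge c\min(1,\underline\tau/\sqrt n).$$

**COROLLARY 2.1.** *Assume Conditions (M) and (R), and let $B^2p/n\to0$. Suppose that $\Theta$ contains a ball (2.2) on which $\tau\ge b\bar\tau$, with $b>0$ fixed. Then $\sup_\Pi D(\Pi)\to0$ if and only if $\bar\tau^2/n\to0$.*

*Remark 2.1.* By (2.1), the bound of Theorem 2.2 tends to zero whenever $B^2p^{3/2}/n\to0$. If the coordinates of $x_1$ are independent, then $\bar\tau^2\le36B^2p$, and $B^2p/n\to0$ is enough.

*Remark 2.2.* Outside a set of parameters of prior probability at most $D(\Pi)^{1/2}$, the $P_\theta$-expected distance between the posteriors is at most $D(\Pi)^{1/2}$. As $\Pi$ may be singular, curved submodels and posterior probabilities of submodels are covered.

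We now prepare for the proofs. Fix a small absolute constant $\beta$ and put
$$R=\beta\sqrt n/B,\qquad\text{so that }R^2=\beta^2p/\rho.$$
The constants in the expressions $C\beta$ and $e^{-cR^2}$ below do not depend on $\beta$. We choose $c_0$ after $\beta$. Thus we may assume that $R^2/(p\log K)$ exceeds any prescribed constant, that $\beta R^2\ge p$, and that terms $e^{-cR^2}$ are at most $\rho$.

Let $Z,Z'$ be independent $N_p(0,I)$ vectors, independent of the data, and put $\zeta_s=\sqrt{s/2}\,(Z+iZ')$. For a given $\theta\in\Theta$, write
$$z_\theta(x)=\sqrt n\,F(\theta)^{-1/2}(x-\mu(\theta)),\qquad \varepsilon=\tau(\theta)/\sqrt n+\rho,$$
$$U(w)=\log E_\theta\exp[w^Tz_\theta(\bar x)]-\tfrac12w^Tw .$$
For complex vectors, the transpose involves no conjugation. In the coordinate $w=\sqrt nF(\theta)^{1/2}(\vartheta-\theta)$, the log likelihood ratio of $\vartheta$ to $\theta$ is $w^Tz_\theta-\frac12w^Tw-U(w)$.

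**LEMMA 2.1.** *The function $U$ is holomorphic on $\{w\in\mathbb C^p:\|w\|\le\sqrt n/(2B)\}$, where $|U(w)|\le CB\|w\|^3/\sqrt n$. For $0<s\le5$,*
$$\big\|U(\zeta_s)\,1\{\|\zeta_s\|\le3R\}\big\|_4\le C\varepsilon .$$

Cauchy's estimates give
$$|U|\le C\beta R^2,\quad\|\nabla U\|\le C\beta R,\quad\|U''\|\le C\beta\qquad\text{on }\|w\|\le100R.\tag{2.3}$$
By contraction, for $\|z\|\le4R$ the equation $w+\nabla U(w)=z$ has a solution $\hat w(z)$, holomorphic in $z$, with $\|\hat w-z\|\le C\beta\|z\|$. For $z=z_\theta(x)$ it is the coordinate of the MLE $\hat\theta$.

**LEMMA 2.2.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $R$ be any positive number with $R^2\ge C_0p$, and let $0<\delta\le\delta_0$. If $H$ is holomorphic on $\{w\in\mathbb C^p:\|w\|<3R\}$ and $|H|\le\delta R^2$, then*
$$\big|E[e^{H(Z)};\ \|Z\|\le R]\big|\ge\tfrac12e^{-2\delta R^2}.$$

Formal Fourier inversion suggests that the density of $z_\theta(\bar x)$, divided by the standard normal density, is
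$$u_\theta(z)=E[e^{U(z+iZ)};\ \|Z\|\le R].$$
This function is defined whether or not a density exists. By (2.3) and Lemma 2.2, it is holomorphic and
$$e^{-C\beta R^2}\le|u_\theta(z)|\le e^{C\beta R^2},\qquad z\in\mathbb C^p,\ \|z\|\le3R.\tag{2.4}$$
For real $z$ it is real, by symmetry. It is then positive, since it does not vanish when $U$ is replaced by $tU$, $0\le t\le1$. For $\|z_\theta(x)\|<R$, put
$$I_\theta(x)=g_\theta(x)\,u_\theta(z_\theta(x))/L_\theta(x).$$

**LEMMA 2.3.** *If $\theta,\theta'\in\Theta$ and $\|z_\theta(x)\|,\|z_{\theta'}(x)\|<R$, then $|I_{\theta'}(x)/I_\theta(x)-1|\le e^{-cR^2}$.*

**LEMMA 2.4.** *Let $X$ be a centred real normal vector with covariance at most $5I$, conditioned on a centred ball. Let $f$ be a real $C^2$ function on the ball with $\|f''\|\le c$. If each of the events $|f(X)|\le1$ and $\|\nabla f(X)\|\le1$ has probability at least $1/2$, then $Ee^{4|f(X)|}\le C$.*

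**LEMMA 2.5.** *Suppose that $\varepsilon\le c$. Let $Y$ be distributed as $\sqrt2Z+iZ'$ conditioned to have norm at most $2R$. Then:*

(a) *$\|u_\theta(Y)-1\|_2\le C\varepsilon$ and $\|1/u_\theta(Y)\|_4\le C$;*

(b) *every $h$ holomorphic on a neighbourhood of $\{\|z\|\le2R\}$ satisfies*
$$E_\theta\big[|h(z_\theta(\bar x))|;\ \|z_\theta(\bar x)\|\le R\big]\le C\|h(Y)\|_{4/3}.$$

**LEMMA 2.6.** *For a real symmetric matrix $A$, put $Q(A)=z^TAz-\operatorname{tr}A$, where $z=z_\theta(\bar x)$. Under $P_\theta$,*
$$\|A\|_{HS}\le\|Q(A)\|_2\le\|Q(A)\|_4\le C\|A\|_{HS}.$$

*Proof of Theorem 2.1.* Let $\mathcal X$ be the open set of all $x$ such that $\|z_{\theta'}(x)\|<R/4$ for some $\theta'\in\Theta$. On $\mathcal X$, let $I(x)$ be the infimum of $I_{\theta'}(x)$ over those $\theta'\in\Theta$ with $\|z_{\theta'}(x)\|<R$. This function is upper semicontinuous, and it is positive by Lemma 2.3. Define
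$$\lambda(dx)=1_{\mathcal X}(x)\,\nu_n(dx)/I(x).$$
By Lemma 2.3,
$$g_\theta\,d\lambda=\frac{1+O(e^{-cR^2})}{u_\theta(z_\theta)}\,dP_\theta\qquad\text{on }\mathcal X\cap\{\|z_\theta\|<R\}.\tag{2.5}$$
By (2.4), the function $1/u_\theta-1$ is holomorphic. Lemma 2.5 and Hölder's inequality therefore give
$$E_\theta\big[|1/u_\theta(z_\theta)-1|;\ \|z_\theta\|\le R\big]\le C\|u_\theta(Y)-1\|_2\,\|1/u_\theta(Y)\|_4\le C\varepsilon .$$
This bounds the variation of $P_\theta-g_\theta\lambda$ on the set in (2.5). The complement of that set has $P_\theta$-probability at most $P_\theta(\|z_\theta\|\ge R/4)\le16p/R^2\le C\rho$.

It remains to bound the mass of $g_\theta\lambda$ on $\{\|z_\theta\|\ge R\}$. For every $\theta'\in\Theta$, (2.4) and (2.5) give
$$\lambda\{\|z_{\theta'}\|\le R/2\}\le(2\pi/n)^{p/2}(\det F(\theta'))^{1/2}\,e^{R^2/8+C\beta R^2}.$$
For $j\ge1$, cover $\{jR\le\|z_\theta\|<(j+1)R\}$ by at most $(Cj\sqrt K)^p$ sets of diameter at most $R/(4\sqrt K)$ in the coordinate $z_\theta$. Each of these sets that meets $\mathcal X$ lies in $\{\|z_{\theta'}\|\le R/2\}$ for some $\theta'\in\Theta$. Since $\det F(\theta')\le K^p\det F(\theta)$,
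$$\int_{\|z_\theta\|\ge R}g_\theta\,d\lambda\le\sum_{j\ge1}(CjK)^p\exp\Big[-\frac{j^2R^2}2+\frac{R^2}8+C\beta R^2\Big]\le e^{-cR^2}.\tag{2.6}$$
This completes the proof. ∎

*Proof of Theorem 2.2.* Since $D(\Pi)\le2$, we may assume that $\bar\tau\le c\sqrt n$. By Theorem 2.1, the measures $\Pi(d\theta)P_\theta(dx)$ and $\Pi(d\theta)g_\theta(x)\lambda(dx)$ differ by at most $C(\bar\tau/\sqrt n+\rho)$ in total variation. The same holds for their $x$-marginals $M$ and $\tilde M$. The two joint measures are $M(dx)\Pi(d\theta\mid x)$ and $\tilde M(dx)\tilde\Pi(d\theta\mid x)$. Replacing $\tilde M$ by $M$ and using the triangle inequality proves the result. ∎

*Proof of Theorem 2.3.* Let $r=\log g_\theta(x)-\log L_\theta(x)$. The density of $\tilde\Pi(\cdot\mid x)$ with respect to $\Pi(\cdot\mid x)$ is $e^{r-k(x)}$ for some $k(x)$. We show that $r$ is not nearly constant under the posterior. Write $t(\theta)=\tau(\theta)/\sqrt n$, so that $t\ge\rho$ on the ball.

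Fix $\theta$ in the ball and differentiate in the coordinate $w$, at $w=0$. Put $A_i=\partial_iU''(0)$, $A_{ij}=\partial_i\partial_jU''(0)$ and $\Gamma=(\operatorname{tr}A_iA_j)_{i,j}$. By symmetry of third derivatives, $\Gamma=\sum_iA_i^2$. The normal approximation to $z=z_\theta$ has mean $w+\nabla U(w)$ and covariance $I+U''(w)$. Direct differentiation gives
$$\partial_ir=\tfrac12Q(A_i),\qquad \partial_i\partial_jr=-(A_iz)_j+\tfrac12Q(A_{ij}-A_iA_j-A_jA_i)-\tfrac12\Gamma_{ij}.$$
Here $\operatorname{tr}\Gamma=t^2$. Condition (M) gives $\|\sum_ia_iA_i\|\le6B/\sqrt n$ for unit vectors $a$, so $\|\Gamma\|\le36\rho$. Therefore
$$\sum_{i,j}\|A_iA_j\|_{HS}^2=\|\Gamma\|_{HS}^2\le36\rho t^2.$$
The entries of $nA_{ij}$ are fourth cumulants of $V$, so (2.1) gives $\sum_{i,j}\|A_{ij}\|_{HS}^2\le C\rho^2$. By Lemma 2.6, under $P_\theta$,
$$ct\le\|\nabla r\|_2\le\|\nabla r\|_4\le Ct,\qquad E_\theta\|r''\|_{HS}^2\le Ct^2.\tag{2.7}$$
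Moreover, $\partial_j(t^2)=2\sum_i\operatorname{tr}(A_iA_{ij})-3\operatorname{tr}(A_j\Gamma)$, whence $\|\nabla\log t\|\le C$.

By (2.3), these bounds remain valid, with other constants, in the fixed coordinate $v=\sqrt nF(\theta_0)^{1/2}(\theta-\theta_0)$. We use this coordinate from now on. The prior is standard normal conditioned on $\|v\|\le4\sqrt p$. Let $t_0\ge\underline\tau/\sqrt n$ be a prior median of $t$. Gaussian concentration of $\log t$ gives $\int t^4d\Pi\le Ct_0^4$. Thus the upper bounds in (2.7) hold under the joint law of $(\theta,\bar x)$, with $t_0$ in place of $t$. All expectations below refer to this law.

Take a smooth function $0\le\chi\le1$ with $\|\nabla\chi\|\le2$, equal to one on $\|v\|\le2\sqrt p$ and to zero on $\|v\|\ge3\sqrt p$. Put $\xi=\chi\nabla r$. The event $\{\chi=1,\ t\ge t_0\}$ has prior probability at least $1/4$. By (2.7) and the Paley–Zygmund inequality,
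$$\Pr(\xi^T\nabla r\ge ct_0^2)\ge c.\tag{2.8}$$

The posterior density on the ball is proportional to $e^{-\Phi(v)}$, where $I\le\Phi''\le3I$. Let $\Lambda=\xi^T\nabla\Phi-\operatorname{div}\xi$. Integration by parts gives
$$E\Lambda^2=E\big[\xi^T\Phi''\xi+\operatorname{tr}((\nabla\xi)^2)\big]\le Ct_0^2.$$
Let $m(x)$ be a posterior median of $r$, and put $h=\tanh(r-m)$. A second integration by parts gives
$$E[(1-h^2)\,\xi^T\nabla r]=E[h\Lambda]\le Ct_0\|h\|_2.\tag{2.9}$$

We have $\min(1,|r-k|)\le2|e^{r-k}-1|$. Also, $|m-k|\le|r-k|$ with posterior probability at least $1/2$. Hence $\|h\|_1\le6D(\Pi)$.

We may suppose that $D(\Pi)$ is less than a small absolute constant. Then $\Pr(|h|>1/2)$ is small, and (2.8) and (2.9) yield $\|h\|_2\ge ct_0$. The $L_4$ Poincaré inequality for the strongly log-concave posterior gives $\|h\|_4\le\|r-m\|_4\le Ct_0$. Since $\|h\|_2\le\|h\|_1^{1/3}\|h\|_4^{2/3}$, we obtain $\|h\|_1\ge ct_0$, as required. ∎

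The covariance in $g_\theta$ varies with $\theta$. Under a stronger growth condition it may be replaced by an estimate, and the log likelihood becomes exactly quadratic. Put
$$\hat F=F(\hat\theta),\qquad\tilde\theta=\hat\theta-\frac1{2n}\hat F^{-1}\nabla\log\det F(\hat\theta).$$
This shift is the familiar first-order difference between the mean and the mode of the normalized likelihood. Define
$$\hat\Pi(d\theta\mid\bar x)\propto\exp\big[-\tfrac n2(\theta-\tilde\theta)^T\hat F(\theta-\tilde\theta)\big]\,\Pi(d\theta),$$
with any convention if the MLE does not exist.

**THEOREM 2.4.** *Assume Conditions (M) and (R), and put $\eta=B^2p^{3/2}/n$. Every prior $\Pi$ on $\Theta$ satisfies*
$$\int E_\theta\big\|\Pi(\cdot\mid\bar x)-\hat\Pi(\cdot\mid\bar x)\big\|_{TV}\,\Pi(d\theta)\le C\sqrt\eta .$$

*Proof.* We may assume that $\eta$ is small. By (2.1), $\varepsilon\le C\sqrt\eta$. Up to a factor free of $\theta$, the approximate likelihood is
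$$\hat g_\theta=\exp\big[-\tfrac n2(\theta-\hat\theta)^T\hat F(\theta-\hat\theta)-\tfrac12(\theta-\hat\theta)^T\nabla\log\det F(\hat\theta)\big].$$
As in the proof of Theorem 2.2, it suffices to find a measure $\hat\lambda$ with $\|P_\theta-\hat g_\theta\hat\lambda\|_{TV}\le C\sqrt\eta$ for all $\theta\in\Theta$.

Fix $\theta$. As a function of $z=z_\theta$, the quantity $q=\log(\hat g_\theta L_{\hat\theta}/L_\theta)$ equals
$$\big[-U+\hat w^T\nabla U-\tfrac12\hat w^TU''\hat w\big]+\big[\tfrac12\hat w^T\nabla\log\det(I+U'')\big],$$
with all functions evaluated at $\hat w(z)$. On $\|z\|\le4R$ the brackets are holomorphic, and are bounded by $CB\|z\|^3/\sqrt n$ and $CBp\|z\|/\sqrt n$ respectively. Let $q_j$ be the sum of the Taylor term of degree $j+2$ of the first bracket and that of degree $j$ of the second. Then
$$q=\sum_{j\ge1}q_j,\qquad|q_j(z)|\le C(\|z\|^2+p)\big(\|z\|/(4R)\big)^j.\tag{2.10}$$
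If $U_3$ is the cubic term of $U$, then $q_1=-U_3+\frac12\Delta U_3$. The coordinates of $\nabla q_1$ are thus $-\frac12(z^TA_iz-\operatorname{tr}A_i)$, with $A_i=\partial_iU''(0)$. Hence $\|\nabla q_1(Y)\|_2\le C\tau(\theta)/\sqrt n$.

By Wick's formula, $b(\theta)=Eq_2(Z)$ is a fixed linear combination of $\sum U_{iijj}$, $\sum U_{iik}U_{jjk}$ and $\sum U_{ijk}^2$, where subscripts denote derivatives at zero. Contracting with the inverse information matrix defines $b$ as a single function on the interior of the natural parameter space. Each contraction is at most $p^2$ times a product of operator norms. By Lemma 2.1 and Cauchy's estimates, $b(\hat\theta)$ is therefore holomorphic on $\|z\|\le4R$ and bounded there by $C\rho p$. Put
$$\hat\lambda(dx)=1_{\mathcal X}\,L_{\hat\theta}\,e^{-b(\hat\theta)}\,\nu_n(dx),\qquad s=q-b(\hat\theta).$$
Then $\hat g_\theta\,d\hat\lambda=e^s\,dP_\theta$ on $\mathcal X$.

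We have $|s|\le C\beta R^2$ on $\|z\|\le3R$, and hence $\|s''\|\le C\beta$ on $\|z\|\le2R$. On the latter ball, (2.10) and Cauchy's estimate with radius $\sqrt p$ give
$$\|\nabla(q-q_1)\|\le C(\|z\|^2+p)^2/(R^2\sqrt p).$$
The gradient of $b(\hat\theta)$ is at most $C\rho p/R\le C\eta$. Thus $\|\nabla s(Y)\|_2\le C\sqrt\eta$.

Next consider $Es(Y)$. By symmetry, $q_1$, $q_3$ and the linear term of $b(\hat\theta)$ contribute nothing. A holomorphic polynomial has the same mean at $\sqrt2Z+iZ'$ as at $Z$, so $Eq_2(Y)=b(\theta)+O(e^{-cR^2})$. The remaining terms contribute at most $C(p^3/R^4+\rho p^2/R^2)\le C\eta^2$. Hence $|Es(Y)|\le C\eta$, and the Poincaré inequality gives $\|s(Y)\|_2\le C\sqrt\eta$.

Lemma 2.4, applied to $\operatorname{Re}s$, gives $\|e^{s(Y)}\|_4\le C$. Since $|e^s-1|\le|s|(1+|e^s|)$, Lemma 2.5(b) yields
$$E_\theta[|e^s-1|;\ \|z_\theta\|\le R]\le C\sqrt\eta.$$

As before, it remains to bound the mass of $\hat g_\theta\hat\lambda$ on $\{\|z_\theta\|\ge R\}$. For $x\in\mathcal X$, put $d=\sqrt n\|\hat F^{1/2}(\theta-\hat\theta)\|$, and choose $\theta'\in\Theta$ with $\|z_{\theta'}\|<R/4$. If $d\le0.9R$, then (2.3) at $\theta'$ gives $\|z_\theta\|\le(1+C\beta)d<R$. So $d>0.9R$ on the set in question, and there
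$$\hat g_\theta\le\exp[-d^2/2+CdBp/\sqrt n]\le e^{-d^2/3}.$$
Cover the values of $\hat\theta$ for which $d\le(j+1)R$ by at most $(CjK)^p$ sets of diameter at most $R/(8\sqrt K)$ in the coordinate $w$. The points of $\mathcal X$ corresponding to each set lie in some $\{\|z_{\theta'}\|\le R/2\}$, whose $\hat\lambda$-measure is at most $e^{R^2/8+C\beta R^2}$. Summing over the shells $0.9jR<d\le0.9(j+1)R$ as in (2.6) gives the bound $e^{-cR^2}$. ∎

## 3. APPLICATION TO THE MULTINOMIAL DISTRIBUTION AND EXPONENTIAL SERIES DENSITIES

In this section and the next, $\kappa\ge2$ is fixed and constants may depend on it.

Consider a multinomial distribution with $p+1\ge3$ cells, whose probabilities satisfy $\kappa^{-1}\le(p+1)\pi_j\le\kappa$. If two observations fall in cells $j$ and $k$, then $V^TV'=\pi_j^{-1}1\{j=k\}-1$. Thus $\|V\|^2\le\kappa(p+1)$, and we may take $B^2=\kappa(p+1)$ and $K=\kappa^2$. Also,
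$$p^2-p\le\tau^2=\sum_{j=0}^p\pi_j^{-1}-3p-1\le\kappa(p+1)^2.$$
On the ball (2.2) around the uniform distribution, each $\log\pi_j$ varies by at most $Cp/\sqrt n$. Theorems 2.2 and 2.3 therefore give
$$\sup_\Pi D(\Pi)\asymp p/\sqrt n\qquad\text{whenever }p^2/n\le c.$$

Here $g_\theta$ is proportional to $(\prod_j\pi_j)^{-1/2}\exp(-\chi^2/2)$, where $\chi^2$ is Pearson's statistic. This approximation is valid on average for all priors when $p^2/n\to0$. It fails for some priors when $p^2/n$ tends to a small positive limit.

For comparison, normality of the posterior under a smooth prior at a fixed parameter was obtained for $p^6(\log p)/n\to0$ in [11], and for $p^3/n\to0$ in [13]. For this particular family, Theorem 2.1 is close to the normal approximations of Carter [7] and Ouimet [18], which use the explicit form of the probabilities.

The upper bound needs no such explicit form. Let $\varphi_1,\dots,\varphi_p$ be centred orthonormal functions on any probability space, with $\sum_j\varphi_j^2\le\kappa p$. Consider the densities $f_\theta\propto\exp(\sum_j\theta_j\varphi_j)$ satisfying $\kappa^{-1}\le f_\theta\le\kappa$. Then $\kappa^{-1}I\le F(\theta)\le\kappa I$ and $\|V\|\le2\kappa\sqrt p$. Consequently,
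$$\tau^2\le4\kappa^2p\,E_\theta(V^TV')^2=4\kappa^2p^2.$$
Hence $D(\Pi)\le Cp/\sqrt n$ for every prior on these densities. This includes priors which select a random subset of the basis functions.

## 4. APPLICATION TO GAUSSIAN GRAPHICAL MODELS

Let the observations be $N_d(0,\Sigma)$, where the off-diagonal entries of $\Sigma^{-1}$ vanish outside the edges of a given graph with maximum degree $m-1$. Assume that the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The dimension $p$ is the number of vertices plus the number of edges.

Each $a^TV$ is a centred Gaussian quadratic form with unit variance. By hypercontractivity, Condition (M) holds with $B=e^3$. We may take $K=\kappa^4$. If $p/n\le c$, then Condition (R) holds and $\Theta$ contains the ball (2.2) around $\Sigma=I$.

Up to constant factors, $\tau^2$ is the sum of
$$[\operatorname{tr}(S_1\Sigma S_2\Sigma S_3\Sigma)]^2,$$
where $S_1,S_2,S_3$ range over the matrices $e_ie_j^T+e_je_i^T$ with $i=j$ or $ij$ an edge. The terms with $S_1=2e_ie_i^T$ and $S_2=S_3=e_ie_j^T+e_je_i^T$ are bounded below, so $\tau^2\ge cp$.

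For an upper bound, let $A$ be the adjacency matrix plus $I$, and let $H=(\Sigma_{ij}^2)$. Then $\|H\|\le\kappa^2$, and
$$\tau^2\le C\operatorname{tr}((AH)^3)\le C\|A\|\,\|A\|_{HS}^2\le Cmp.$$
For $p/n\le c$, it follows that
$$c\sqrt{p/n}\le\sup_\Pi D(\Pi)\le C\sqrt{mp/n}.$$
For graphs of bounded degree, the approximation thus holds throughout the range $p=o(n)$, with error of exact order $\sqrt{p/n}$.

Suppose instead that the graph is a disjoint union of cliques of size $m$. By invariance, $\tau$ does not depend on $\Sigma$. Counting triangles at $\Sigma=I$ gives $\tau^2\asymp mp$. Hence
$$\sup_\Pi D(\Pi)\asymp\min\big(1,\sqrt{mp/n}\big)\qquad\text{whenever }p/n\le c.$$
For the complete graph, $mp\asymp d^3\asymp p^{3/2}$. The exponent $3/2$ in Remark 2.1 therefore cannot be lowered. In this case, the threshold agrees with the one for total variation approximation of Wishart matrices found by Jiang and Li [12] and Bubeck *et al.* [6].

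## APPENDIX: PROOF OF THE LEMMAS

*Proof of Lemma 2.1.* By Minkowski's inequality, Condition (M) extends to complex unit vectors. Put $N_k(w)=n^{1-k/2}E_\theta(w^TV)^k/k!$ and $N=\sum_{k\ge3}N_k$. Then
$$|N_k(w)|\le(n/B^2)(B\|w\|/\sqrt n)^k.\tag{A.1}$$
On the stated ball, $|N|\le n/4$ and $|w^Tw|\le n/4$. Thus
$$U=n\log[1+(w^Tw/2+N)/n]-w^Tw/2$$
is holomorphic, and $|U|\le2|N|+|w^Tw|^2/n$. This proves the first assertion.

The polynomial $N_k$ is homogeneous, and
$$E|N_k(\zeta_s)|^2=s^kn^{2-k}E_\theta(V^TV')^k/k!.$$
Hypercontractivity bounds its $L_4$-norm by $3^{k/2}$ times its $L_2$-norm. Thus $\|N_3(\zeta_s)\|_4\le C\tau(\theta)/\sqrt n$. For $k\ge4$, (2.1) gives
$$\|N_k(\zeta_s)\|_4^2\le k!\,15^kp^{k/2}(B^2/n)^{k-2}.$$
The right side is $C\rho^2$ for $k=4$. It decreases by a factor of at least four at each step up to $k_0=\sqrt p/(60\rho)$. By (A.1), on $\|w\|\le3R$ the terms with $k>k_0$ sum to at most $2(p/\rho)2^{-k_0}\le C\rho$.

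Finally, $\zeta_s^T\zeta_s$ is a sum of independent centred variables, so $\|\zeta_s^T\zeta_s\|_8^2/n\le Cp/n\le C\rho$. ∎

*Proof of Lemma 2.2.* We shift the path of integration by a random complex drift, chosen to make the integrand almost constant. For real $H$, this idea is due to Föllmer [9]; see also Lehec [15].

On $\|w\|\le2R$, Cauchy's estimates give $\|\nabla H\|\le\delta R$ and $\|H''\|\le4\delta$. For large $C_0$, we have $\gamma:=\Pr(\|Z\|>R)\le e^{-R^2/4}$.

Let $W$ be a standard Brownian motion in $\mathbb R^p$ with filtration $(\mathcal F_s)$. Let $J$ be the projection onto the real ball of radius $R$. Its derivative is symmetric, satisfies $0\le J'\le I$ almost everywhere, and equals $I$ inside the ball. Consider the equation
$$X=J(W_1)+\int_0^1a_s\,ds,\qquad a_s=E[\nabla H(X)\mid\mathcal F_s].\tag{A.2}$$
The right side maps the complex random vectors bounded by $2R$ into themselves. It is a contraction in $L_\infty$ with ratio $4\delta$. Hence (A.2) has a solution, and $\|a_s\|\le\delta R$.

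Let $\mathcal D_r$ denote the Malliavin derivative. For the iterates started at $J(W_1)$, induction gives $\|\mathcal D_rX\|\le2$, since $1+8\delta\le2$. Thus the limit is Malliavin differentiable with bounded derivative [17, Lemma 1.2.3]. The matrix $\mathcal D_ra_s$ is bounded, is $\mathcal F_s$-measurable, and vanishes for $r>s$. Put
$$\Xi=H(X)-\int_0^1a_s^TdW_s-\frac12\int_0^1a_s^Ta_s\,ds.$$
Then $|E\Xi|\le2\delta R^2$, and
$$\mathcal D_r\Xi=J'(W_1)\nabla H(X)-a_r+\int_r^1(\mathcal D_ra_s)^T(\nabla H(X)-a_s)\,ds-\int_r^1(\mathcal D_ra_s)^TdW_s.$$
Both integrals have conditional mean zero given $\mathcal F_r$. The Clark–Ocone formula $\Xi-E\Xi=\int_0^1E[\mathcal D_r\Xi\mid\mathcal F_r]^TdW_r$ therefore becomes
$$\Xi-E\Xi=\int_0^1b_r^TdW_r,\qquad b_r=E[(J'(W_1)-I)\nabla H(X)\mid\mathcal F_r].$$
Here $\|b_r\|\le\delta R$ and $E\|b_r\|^2\le\delta^2R^2\gamma$. By $|e^y-1|\le|y|(1+|e^y|)$ and the Cauchy–Schwarz inequality,
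$$|Ee^{\Xi-E\Xi}-1|\le\delta R\sqrt\gamma\,(1+e^{\delta^2R^2}).\tag{A.3}$$

We next compare $Ee^\Xi$ with the given integral. Put
$$\alpha_s=\int_0^sa_r\,dr,\qquad\mathcal E_s=\exp\Big[-\int_0^sa_r^TdW_r-\frac12\int_0^sa_r^Ta_r\,dr\Big],$$
$$h(s,y,\alpha)=E\exp H\big(J(y+\sqrt{1-s}\,Z)+\alpha\big).$$
Then $E|\mathcal E_s|^2\le e^{3\delta^2R^2}$. The function $h$ solves the backward heat equation in $(s,y)$, is holomorphic in $\alpha$, and has bounded gradients in $y$ and $\alpha$. By Itô's formula, the drift of $h(s,W_s,\alpha_s)\mathcal E_s$ is $\mathcal E_sa_s^T(\nabla_\alpha h-\nabla_yh)$. Moreover,
$$\|\nabla_\alpha h-\nabla_yh\|\le\delta Re^{\delta R^2}\Pr(\|W_1\|>R\mid\mathcal F_s).$$
The process starts at $Ee^{H(J(Z))}$ and ends at $e^\Xi$. Consequently,
$$\big|Ee^\Xi-E[e^{H(Z)};\ \|Z\|\le R]\big|\le(1+\delta^2R^2)e^{3\delta R^2}\sqrt\gamma.$$
Together with (A.3), this shows that the given integral equals
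$$e^{E\Xi}\big[1+O(R^2e^{5\delta R^2-R^2/8})\big].$$
The lemma follows for small $\delta_0$ and large $C_0$. ∎

*Proof of Lemma 2.3.* Put $\theta_x=\theta+F(\theta)^{-1}(x-\mu(\theta))$. A change of variables gives
$$I_\theta(x)=\Big(\frac n{2\pi}\Big)^p\int_{\sqrt n\|F(\theta)^{1/2}v\|\le R}\exp\big[n\psi(\theta_x+iv)-nx^T(\theta_x+iv)\big]\,dv.$$
Thus only the contour depends on $\theta$.

By (2.3) and the remarks following it, $\theta_x$ and $\theta'_x$ are within $C\beta R$ of $\hat\theta$ in their respective coordinates. Both $F(\theta)$ and $F(\theta')$ are within a factor $1\pm C\beta$ of $F(\hat\theta)$. Writing $z=z_\theta(x)$ and using the coordinate at $\theta$, we get
$$\frac{I_{\theta'}(x)}{I_\theta(x)}\,u_\theta(z)=(2\pi)^{-p/2}\int_S\exp\big[U(z+d+it)+\tfrac12(d+it)^T(d+it)\big]\,dt.$$
Here $d$ is real with $\|d\|\le C\beta R$, and $S$ is a centred ellipsoid lying between the balls of radii $R/2$ and $2R$. The integrand has modulus at most $e^{C\beta R^2-\|t\|^2/2}$. Replacing $S$ by the ball of radius $R$ therefore changes the right side by at most $e^{-cR^2}$.

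Now replace $d$ by $sd$, $0\le s\le1$. By holomorphy, the derivative of the integrand in $s$ is $-i\,d^T\nabla_t$ applied to the integrand. The divergence theorem bounds the derivative of the right side by $\|d\|e^{C\beta R^2}$ times the density of $\|Z\|$ at $R$. This is at most $e^{-cR^2}$. At $s=0$ the right side is $u_\theta(z)$. Division by $u_\theta(z)$, using (2.4), completes the proof. ∎

*Proof of Lemma 2.4.* The law of $X$ is strongly log-concave, so it satisfies logarithmic Sobolev and Poincaré inequalities with absolute constants [1]. By Bobkov and Götze [4], the former implies
$$Ee^{h(X)-Eh(X)}\le Ee^{C_1\|\nabla h(X)\|^2}$$
for smooth $h$, with $C_1$ absolute. The function $\|\nabla f\|$ has a median at most one and Lipschitz constant at most $c$. For small $c$, Gaussian concentration gives $E\exp(16C_1\|\nabla f(X)\|^2)\le C$. The Poincaré inequality and the hypothesis on $|f|$ then give $|Ef(X)|\le C$. Taking $h=\pm4f$ proves the result. ∎

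*Proof of Lemma 2.5.* Let $\zeta'$ be an independent copy of $\zeta_1$, conditioned on $\|\zeta'\|\le R$. By unitary invariance,
$$E[\bar\zeta_j'U(w+\zeta')]=E|\zeta_1'|^2\,\partial_jU(w),$$
where $\zeta'_j$ denotes a coordinate. Bessel's inequality gives $\|\nabla U(w)\|^2\le CE|U(w+\zeta')|^2$. Hence, by Lemma 2.1,
$$\|\nabla U(\zeta_4)1\{\|\zeta_4\|\le2R\}\|_2\le C\varepsilon.$$
Lemma 2.4 now applies to $\operatorname{Re}U$ on $\mathbb C^p=\mathbb R^{2p}$. Using Lemma 2.1 and $|e^U-1|\le|U|(1+|e^U|)$, we obtain
$$\big\|(e^{U(\zeta_4)}-1)1\{\|\zeta_4\|\le2R\}\big\|_2\le C\varepsilon.\tag{A.4}$$

Let $G$ be the Taylor polynomial of $e^U$ of degree $m=\lfloor R^2\rfloor$. By (2.3), the Taylor term of degree $k$ has modulus at most $e^{C\beta R^2}(\|w\|/(100R))^k$. Thus $|G-e^U|\le e^{-cR^2}$ on $\|w\|\le50R$, and for all $w$,
$$|G(w)|\le(m+1)\exp[C\beta R^2+10^{-4}\|w\|^2].$$
Gaussian tail bounds and (A.4) give $\|G(\zeta_4)-1\|_2\le C\varepsilon$. Homogeneous terms of different degrees are orthogonal, and $k3^{k-1}\le4^k$. Therefore
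$$\|G(\zeta_s)-1\|_2+\|\nabla G(\zeta_s)\|_2\le C\varepsilon,\qquad s=1,3.\tag{A.5}$$
The same tail bounds show that $\tilde G(z)=EG(z+iZ)$ is within $e^{-cR^2}$ of $u_\theta(z)$ on $\|z\|\le3R$. By Cauchy's estimate, the same holds for their gradients on $\|z\|\le2R$.

For $\sigma\in\{0,1\}$, put $Y_\sigma=\sqrt{1+\sigma}\,Z+i\sqrt\sigma\,Z'$. Every polynomial $G$ satisfies
$$E|\tilde G(Y_\sigma)|^2=E|G(\zeta_{1+2\sigma})|^2.\tag{A.6}$$
This is the isometry of Bargmann [2] for $\sigma=0$, and of van Eijndhoven and Meyers [21] for $\sigma>0$. To verify it, note that both inner products equal $\exp[(1+2\sigma)a^Tb]$ for the pair $e^{a^Tw},e^{b^Tw}$ with $a,b$ real, and differentiate in $a$ and $b$.

Apply (A.6) to $G-1$ and to the partial derivatives of $G$. By (A.5), after conditioning $Y_\sigma$ on $\|Y_\sigma\|\le2R$,
$$\|u_\theta(Y_\sigma)-1\|_2+\|\nabla u_\theta(Y_\sigma)\|_2\le C\varepsilon.$$
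By (2.4), $\log|u_\theta|$ is harmonic on each complex line and is bounded by $C\beta R^2$ on $\|z\|\le3R$. Its real Hessian is therefore at most $C\beta$ on $\|z\|\le2R$. Its gradient has norm $\|\nabla u_\theta\|/|u_\theta|$. For small $\varepsilon$, Lemma 2.4 gives, under the same conditioning,
$$\|u_\theta(Y_\sigma)\|_4+\|1/u_\theta(Y_\sigma)\|_4\le C.\tag{A.7}$$
Taking $\sigma=1$ proves (a).

For (b), let $\ell$ be the density of $(z_\theta(\bar x)+Z)/\sqrt2$ with respect to $N_p(0,I)$. For real $y$ with $\|y\|\le2R$, exponential tilting by $y$ and Fourier inversion give
$$\ell(y)=EG^*(y+iZ),\qquad G^*(w)=e^{-w^Tw/4}\,E_\theta e^{w^Tz_\theta(\bar x)/\sqrt2}.$$
Put $U^*(w)=U(w/\sqrt2)$. Then $G^*=e^{U^*}$ on $\|w\|\le100R$, and $|G^*(y+it)|\le e^{U^*(y)+\|t\|^2/4}$ for every real $t$. Hence $\ell(y)=u^*(y)+O(e^{-cR^2})$, where $u^*$ is formed from $U^*$ as $u_\theta$ is from $U$. The function $U^*$ also satisfies the conclusions of Lemma 2.1, so (A.7) holds for $u^*$. Taking $\sigma=0$, we get
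$$\big\|\ell(Z)1\{\|Z\|\le2R\}\big\|_4\le C.\tag{A.8}$$

Finally, the mean value property of $h$ gives, for $\|z\|\le R$,
$$|h(z)|\le E\big[|h(z+\zeta_2)|\ \big|\ \|\zeta_2\|\le R\big]\le2E\big[|h(z+\zeta_2)|;\ \|z+\zeta_2\|\le2R\big].$$
The vector $z_\theta(\bar x)+\zeta_2$ has density $w\mapsto\ell(\operatorname{Re}w/\sqrt2)$ with respect to the law of $\sqrt2Z+iZ'$. Hölder's inequality and (A.8) prove (b). ∎

*Proof of Lemma 2.6.* Write $z=n^{-1/2}\sum_{k=1}^nV^{(k)}$, where the $V^{(k)}$ are independent copies of $V$. Then
$$Q(A)=\frac1n\sum_{k\ne l}V^{(k)T}AV^{(l)}+\frac1n\sum_k\big(V^{(k)T}AV^{(k)}-\operatorname{tr}A\big).$$
The two terms are uncorrelated, and the first has variance $2(1-1/n)\|A\|_{HS}^2$. This gives the lower bound.

For unit vectors $a$, we have $E(a^Tz)^4\le3+24B^2/n\le4$. By decoupling [22, Section 6.1], the $L_4$-norm of the first term is at most $4\|z^TAz'\|_4$, where $z'$ is an independent copy of $z$. Conditioning and Minkowski's inequality give $\|z^TAz'\|_4\le2\|A\|_{HS}$.

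Diagonalizing $A$ and using Condition (M), we get $\|V^TAV\|_k\le CB^{2-2/k}\sqrt p\,\|A\|_{HS}$ for $k=2,4$. Expanding the fourth power shows that the $L_4$-norm of the second term is at most $C(\rho^{1/2}+\rho^{3/4})\|A\|_{HS}$. ∎
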